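# Polynomial-size approximations of the parity polytopes of graphic matroids and gammoids

Claude

*Autonomous unpublished manuscript*

**Abstract**

The usual linear relaxation of the matroid parity (MP) problem has an integrality gap that is linear in the size of the instance, even for series-parallel matroids. We prove that, for every fixed ε > 0, the MP polytope of any graphic matroid is approximated within a factor 1+ε by the projection of an explicit linear program of polynomial size. The degree of the polynomial grows very quickly as ε decreases, but degree O(1/ε²) suffices for objectives with 0/1 coefficients. For gammoids presented by a digraph, degree O(1/ε) suffices for all non-negative objectives, and this is best possible up to a constant factor.

## 1 Introduction

In the *matroid parity* (MP) problem, the elements of a matroid come in pairs, called *lines*, and one seeks a heaviest set of lines whose union is independent. For linearly represented matroids, Lovász [15] solved the cardinality version and Iwata and Kobayashi [12] solved the weighted one. The graphic case already contains matching in general graphs, and the problem of finding a heaviest forest in a 3-uniform hypergraph.

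Small linear programs (LPs) have been much less successful. Kaparis, Letchford and Mourtos [13] described the MP polytope of a laminar matroid. They also showed that the natural relaxation, even after a round of Chvátal–Gomory cuts, has a linear integrality gap on series-parallel matroids. They asked for linear descriptions in the cases of series-parallel matroids, gammoids and graphic matroids.

Each of these three classes yields all matching polytopes. Exact descriptions must therefore have superpolynomial size, even with additional variables [18]. The most that one can ask of a polynomial-size LP is a gap of 1+ε for every fixed ε. We show that this is attainable for all three classes.

Our main result (Theorem 2) is that the MP polytope of a graphic matroid with N lines has an explicit relaxation of size N^{f(ε)} and gap at most 1+ε. The relaxation is a constant level of a Sherali–Adams-type hierarchy, built over a fractional *matching* polytope instead of the rank inequalities. Our function f is enormous. For 0/1 objectives, however, size N^{O(1/ε²)} is enough (Theorem 1). For a gammoid presented by a digraph with p nodes, a simpler construction has size p^{O(1/ε)} (Theorem 3). These results concern formulations, not running times, and they do not cover general linear matroids.

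Section 2 reviews the literature, and Section 3 defines the relaxation. Section 4 treats 0/1 objectives, and Sections 5 and 6 prove the main theorem. Section 7 deals with gammoids and Section 8 with lower bounds.

We write L for the set of lines and put N = |L|. A *solution* is a set of lines whose union is independent, and P ⊂ ℝ^L is the convex hull of the solutions. For w ≥ 0, OPT(w) is the maximum weight of a solution. For S ⊆ L, ν(S) is the maximum size of a solution contained in S. Graphs may have parallel edges. The symbol △ denotes symmetric difference, and [·] is the 0/1 indicator of a statement.

## 2 Literature Review

### 2.1 Matroid parity

Let the matroid be that of a graph G = (V,E). The min–max theorem of Lovász [15], in its form for graphic matroids (see also [5]), states that

$$\nu(S)=\min\Big\{\sum_{X\in\Pi}(|X|-1)+\sum_i\lfloor r_i/2\rfloor\Big\}.\tag{1}$$

The minimum is over all partitions Π of V and all partitions {S_i} of S. Here r_i is the rank of the edges of S_i in the graph G/Π obtained by shrinking each class of Π to a node.

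Tong, Lawler and Vazirani [23] reduced weighted MP on gammoids to weighted matching. This does not cover graphic matroids, since M(K₄) is not a gammoid. Polynomial-time approximation schemes are known for unweighted MP [14], for weighted MP on strongly base orderable matroids [21] and, recently, for weighted MP in general [1]. They do not provide LP formulations.

### 2.2 Relaxations

Lee, Sviridenko and Vondrák [14] showed that the natural relaxations of MP have a linear gap. They also showed that a linear number of Sherali–Adams rounds [19] is needed to make the gap constant. For a linear matroid, one can instead impose a rank inequality for every subspace [24]. The resulting relaxation is tractable [9] and has gap at most 3/2 (see [11]). However, it is defined by exponentially many inequalities, and a triangle attains the gap 3/2.

### 2.3 Extended formulations

The perfect matching polytope is described by non-negativity, the degree equations, and x(δ(U)) ≥ 1 for all odd node sets U. The matching polytope is described by non-negativity and inequalities with 0/1 coefficients [7]. Rothvoss [18] proved that these polytopes have exponential extension complexity.

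Matching polytopes have (1+ε)-approximations of size n^{O(1/ε)}, for instance through the Sherali–Adams hierarchy [16]. Improving on [2], Sinha [20] showed that any LP whose projection approximates the matching polytope of K_n within 1+ε, where 2/n ≤ ε ≤ 1, has at least $\binom{n}{\alpha/\varepsilon}$ inequalities. Here α > 0 is an absolute constant.

### 2.4 Techniques

We certify inequalities by writing their slack as a sum of non-negative local functions. This method is standard [4, 8, 26]. Lemma 2 combines symmetric basis exchange [3] with a parity argument in the style of Thomason [22]. Simulating an exchange procedure in boundedly many local rounds is in the spirit of Nguyen and Onak [17]. The reduction to weights of bounded ratio is due to Gupta and Peng [10] for matchings; see [6] for MP. The flow constraints in Section 7 extend an idea of Ventura and Eisenbrand [25].

## 3 From Graphic MP to Fractional Matching

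Until Section 7, the matroid is that of a graph G = (V,E) without isolated nodes. Thus n = |V| ≤ 4N.

A *numbered line* is a line together with a number in {1,…,n} for each of its end-nodes, subject to two conditions:

- The two ends of each edge receive different numbers. The end with the larger number is the *tail* of that edge.
- The two edges have different tails.

A set J of numbered lines is *consistent* if its members agree on the numbers of shared nodes and no two members share a tail. Subsets of consistent sets are consistent.

The lines of a consistent set are distinct and form a solution. Indeed, on a cycle, a node with the largest number would be the tail of two edges. Conversely, every solution arises from a consistent set: root each of its trees and number the nodes by depth.

For t ≥ 1, introduce a variable z_A for each consistent set A with |A| ≤ t. Impose z_∅ = 1 and

$$\sum_B(-1)^{|B|}z_{A\cup B}\ \ge\ 0.\tag{2}$$

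There is one constraint (2) for each consistent A and each U ⊆ V such that U contains no tail of A and |A|+|U| ≤ t. The sum is over all sets B such that A ∪ B is consistent and every member of B has a tail in U. In particular, |B| ≤ |U|.

Let y_ℓ be the sum of z_{{a}} over all numberings a of the line ℓ, and let Q_t be the set of vectors y obtained in this way. There are at most Nn⁴ numbered lines, so the LP can be written down in time N^{O(t)}. For t = 1, it is the fractional matching LP of the multigraph in which each numbered line joins its two tails.

To *inspect* a node v in a consistent set J is to learn which member of J, if any, has v as a tail. A real function of J is *t-local* if it can be computed with at most t adaptively chosen inspections. We write f ⪯ g if g − f is a sum of non-negative t-local functions. This relation is preserved by sums and by non-negative multiples. For weights w on the lines, w(J) is the total weight of the lines of J.

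**Lemma 1** *We have P ⊆ Q_t ⊆ ℝ^L_+. If w(J) ⪯ β for a constant β, then w·y ≤ β for all y ∈ Q_t.*

*Proof.* Put m_A(J) = [A ⊆ J]. Let c_{A,U}(J) indicate that A ⊆ J and that no node of U is a tail in J. By inclusion–exclusion,

$$c_{A,U}=\sum_B(-1)^{|B|}m_{A\cup B},$$

with B as in (2). Hence z_A = m_A(J) is feasible for every consistent J, and P ⊆ Q_t. Taking U = ∅ in (2) gives z ≥ 0.

The functions m_A are linearly independent, because the matrix (m_A(A′)) is triangular with unit diagonal. A feasible z therefore defines a linear functional on their span, by m_A ↦ z_A. By (2), it is non-negative on every c_{A,U}.

Each possible outcome of an adaptive sequence of at most t inspections has some c_{A,U} as its indicator. So the functional is non-negative on every non-negative t-local function. Its value on β − w(J) is β − w·y. □

**Example 1** In the bad instance of [13], G = K_{2,N}, and each line is a path of length two between the two nodes of degree N. The optimum is 1, whereas the rank inequalities allow (N+1)/2. Every numbered line has one of those two nodes as a tail. Hence y(L) ≤ 2 on Q_1. Moreover, 1 − |J| is non-negative and 2-local, so y(L) ≤ 1 on Q_2. □

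## 4 Objectives with 0/1 Coefficients

**Theorem 1** *Let the matroid be graphic, let q be a positive integer and let t = 2q². Then y(S) ≤ (1+1/q)² ν(S) for all y ∈ Q_t and all S ⊆ L.*

*Proof.* Let Π and {S_i} attain the minimum in (1), and let J be consistent. If a class X ∈ Π has at most q nodes, all of which are tails in J, call its node with the smallest number its *top*, breaking ties in a fixed way. The other classes have no top. A *top edge* is an edge of J whose tail is a top. A *top member* of J is one with two top edges.

The top edges form a forest in G/Π. Indeed, each class is the tail of at most one of them. A cycle, including a loop, would therefore be directed, and the numbers of the tops would strictly decrease around it.

Let σ_X be the number of tails in X that are not tops. Let τ_i be the number of top members whose line is in S_i. Every member of J is a top member or has a tail that is not a top, and 2q inspections decide which. Hence the number of members of J with line in S is ⪯ Σ_X σ_X + Σ_i τ_i.

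If |X| ≤ q, inspecting X gives σ_X ⪯ |X| − 1. Otherwise, inspecting one node at a time gives σ_X ⪯ |X| ≤ (1+1/q)(|X|−1).

If r_i ≤ q, the non-loop edges of S_i in G/Π meet at most 2q classes. Then τ_i is 2q²-local, and the forest property gives τ_i ⪯ ⌊r_i/2⌋.

Suppose that r_i > q. Consider a component, with c ≥ 2 classes, of the graph formed by S_i in G/Π. If c ≤ q, the number of top edges of S_i in it is q²-local and at most c − 1. If c > q, we treat one class at a time and obtain the bound c ≤ (1+1/q)(c−1). The numbers c − 1 add up to r_i, so

$$\tau_i\preceq(1+1/q)\,r_i/2\le(1+1/q)^2\lfloor r_i/2\rfloor .$$

Adding these bounds and applying Lemma 1 completes the proof. □

## 5 Local Exchanges

For general weights we do not use a min–max formula. Instead, we compare J with a fixed reference I, by splitting almost all of their difference into short exchanges, none of which can improve I by much. The splitting has to be computed by inspections. This causes two difficulties: inspections can follow edges only from tail to head, and they cannot detect long cycles. We deal with both by allowing long cycles, at a price that decreases slowly with their length.

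Fix W ≥ 1, an integer k > 20W, and weights w_ℓ ∈ {0} ∪ [1,W]. Members of J with weight zero are ignored. *Bounded* will mean bounded by a function of k alone.

We begin with a lemma about spanning trees. A set *splits* a pair if it contains exactly one of its two elements.

**Lemma 2** *Let T and T′ be spanning trees of a graph with a distinguished node ρ. Suppose that some edges of T△T′ are grouped into disjoint pairs, and let s ∈ T△T′ be unpaired. Call two edges of T△T′ linked if they are paired, or if they have ends in a common component of T − ρ. Then there is a non-empty S ⊆ T△T′ such that:*

1. *T△S and T′△S are spanning trees;*
2. *every edge of S is at most 2k+2 links away from s;*
3. *either S splits no pair, or S consists of s, k pairs and one edge of another pair.*

*Proof.* Call a subset of T△T′ *valid* if it satisfies condition 1. Let 𝒵 be the family of sets that consist of s and at most k pairs. Form a bipartite graph by joining Z ∈ 𝒵 to a valid set S whenever |Z△S| = 1.

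Every Z has even degree. To see this, suppose that Z has a neighbour. Then one of T△Z and T′△Z is a forest with two components, and the other is connected and has a unique cycle. The set Z△{e} is valid exactly when e lies on this cycle and joins the two components. A cycle crosses a cut an even number of times.

A non-isolated valid set has degree two if it consists of s, fewer than k pairs and one edge of another pair. Otherwise it has degree one and satisfies condition 3. The empty set has degree one. By the handshaking lemma, there is a path ∅ = S_0, Z_0, S_1, Z_1, …, S_m = S to another valid set of degree one.

It remains to check condition 2. Partition a valid set S_i into its components under the links. Take one component, and let Y be the union of the components of T − ρ that its edges touch. In the tree T△S_i, the set Y is attached to the remaining nodes only through ρ. So both T and T△S_i induce spanning trees on Y ∪ {ρ}, and the component has even size.

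For i ≥ 1, the set S_i consists of s, some pairs and one further edge u_i. The only possible exception is S_m = Z_{m−1} ∖ {s}. By evenness, u_i is in the same component of S_i as s, and is thus at most 2k+1 links away from s. Every edge of S is s, some u_i, or the mate of some u_i. □

**The reference.** In a digraph with all out-degrees at most one, the cycles of the underlying graph are directed and node-disjoint. For such a digraph X and a number D > 1, put

$$\psi_D(x)=\max\Big\{0,\;1-\frac{\log x}{\log D}\Big\},\qquad \Phi_D(X)=\sum_{\text{cycles }C}\psi_D(|C|).$$

We will use the following property:

$$\text{if } D=c^k \text{ and } x'\ge x/c,\text{ then }\psi_D(x')\le\psi_D(x)+1/k.\tag{3}$$

A *pseudo-solution* is a collection of lines of positive weight, repetitions allowed, whose edges are directed so that all out-degrees are at most one. Put D = k^k, and fix a pseudo-solution I that maximises w(I) − 2WΦ_D(I). It does not depend on J.

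Every cycle C of I has ψ_D(|C|) ≤ 1/2, since otherwise deleting a line on C would improve I. Hence |C| ≥ √D ≥ k, and I has at most 2|I|/k cycles. Deleting one line from each leaves a solution. Since |I| ≤ w(I), we obtain

$$\mathrm{OPT}(w)\ \ge\ (1-2W/k)\,w(I).\tag{4}$$

**An auxiliary graph.** Direct each edge of J away from its tail. Let G* be the digraph formed by disjoint copies of the arcs of I and of J. Its out-degrees are at most two. Put h = kD, and make three independent uniform random choices, none of which depends on J.

- **(R1)** Choose one arc on each cycle of I.
- **(R2)** With those arcs removed, let the depth of a node be the length of the maximal directed path of I that starts there. Choose a residue modulo h, and select the remaining arcs of I whose tails have a depth with that residue.
- **(R3)** Choose i ∈ {0,…,h−1} and put g = D^i. An arc of G* is *long* if it lies on no directed cycle of G* with at most g arcs. It is *critical* if it is long but lies on a directed cycle with at most Dg arcs.

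A given arc is selected in (R2) with probability at most 1/h. It is also critical with probability at most 1/h.

An arc is *cut* if it is long or is selected in (R1) or (R2). Add a node ρ, and move the head of every cut arc to ρ. Give each node with no outgoing I-arc a dummy I-arc to ρ, and do the same for J. Call the resulting graph H. Its edges form two disjoint spanning trees E_I and E_J. The *home* of an edge of H is its original tail.

An uncut arc at a node v lies on a directed cycle through v with at most g arcs. Thus all nodes other than ρ have bounded degree in H. The components of E_I − ρ, which we call *branches*, have depth less than h, and so they have bounded size. Let Γ be obtained from H − ρ by joining the two tails of each member of I and of J. It too has bounded degree.

A member of J is *spoiled* if one of its arcs is critical, or if the directed walk in I from one of its end-nodes has either of the following properties:

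- its first D arcs include a critical arc or an arc selected in (R2);
- for some cycle C of I, its first ⌊|C|/k⌋ arcs include the arc chosen on C in (R1).

A member has at most four end-nodes, and each walk meets at most one cycle. So a given member is spoiled with probability at most

$$2/h+4\,(2D/h+1/k)\ \le\ 13/k.\tag{5}$$

**Lemma 3** *Let I₀ ⊆ I, and let J₀ be a set of unspoiled members of J. If the edges of H that come from (I ∖ I₀) ∪ J₀ form a forest, then w(J₀) ≤ w(I₀) + 4W|J₀|/k.*

*Proof.* Direct each tree of the forest towards a root, using ρ for the tree that contains it. Then restore the heads of the cut arcs. This gives a pseudo-solution I′ in which every cut arc has its original direction.

A cycle of I′ with no arc from J₀ is a cycle of I. Let C′ be a cycle of I′ that has an arc from J₀ and satisfies |C′| ≤ D. It contains a cut arc a. We claim that a was chosen in (R1), on a cycle C with |C′| ≥ |C|/k.

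Each reversed arc of C′ is uncut, so it can be replaced by a directed path of G* with fewer than g arcs. Hence a lies on a directed cycle of G* with at most Dg arcs. If a is long, it is therefore critical. Since J₀ is unspoiled, a must be an arc of I.

Trace C′ backwards from a for as long as its arcs are I-arcs with their original directions. We stop at a node u whose own I-arc has just been traversed. The arc of C′ entering u cannot be a reversed I-arc, because such an arc would originally have had tail u. So it comes from J₀, and a is among the first |C′| arcs of the walk in I from u. By the definition of spoiling, a is neither critical nor selected in (R2). It was thus chosen in (R1), and |C′| ≥ |C|/k. This proves the claim.

The cycles of I′ are disjoint. Hence distinct cycles C′ give distinct cycles C, and none of these C is a cycle of I′. There are at most 2|J₀| cycles C′, and cycles longer than D cost nothing. By (3), Φ_D(I′) ≤ Φ_D(I) + 2|J₀|/k. The lemma now follows from the choice of I. □

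**Removing blocks.** We maintain a set R of *remaining* edges of H, some of which are paired. We also maintain an orientation of

$$X=(E_I\setminus R)\cup(E_J\cap R)$$

in which every node of V has out-degree one and ρ has out-degree zero. Initially all edges remain, X = E_J, and the two edges of each member of I or J are paired. Removing a set S from R replaces X by X△S. If S splits a pair, the edge left behind becomes unpaired.

Call two branches adjacent if some member of I or J has ends in both, in the initial graph H. For v ∈ V, let Ω_v be the union of the branches at distance at most 4k+6 from the branch of v. Let K ≥ 2 be a bound on |Ω_v| that depends only on k. Put D′ = K^k and Φ′ = Φ_{D′}. Note that √D′ > K.

Every cycle of X contains an edge of E_J, because E_I is a tree. To *repair* the cycle, we choose such an edge by a fixed rule, move its current head to ρ, treat it as a dummy edge from then on, and dissolve its pair. Repairing a cycle of length at most √D′ lowers Φ′(X) by at least 1/2.

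**Lemma 4** *Suppose that X has no cycle of length at most √D′, and that v is the home of a remaining edge. Then there are a non-empty set S ⊆ R, with all ends in Ω_v ∪ {ρ}, and an orientation of X△S with the required out-degrees, such that:*

1. *E_I△S is a spanning tree;*
2. *S splits at most two pairs, and it splits none unless it contains k whole pairs;*
3. *Φ′(X△S) − Φ′(X) is at most 1/k times the number of non-dummy edges of E_I in S.*

*The construction reads and changes only edges within bounded distance of v in Γ.*

*Proof.* Write Ω = Ω_v. Let d(u) be the length of a shortest directed path of X from Ω to u, and put Ω⁺ = {u ∈ V : d(u) ≤ D′}. We define two spanning trees on Ω⁺ ∪ {ρ}.

The tree T consists of the edges of E_I that meet Ω, and a new edge from each node of Ω⁺ ∖ Ω to ρ.

The tree T′ consists of the arcs of X with tail in Ω⁺, some of which are temporarily *redirected* to ρ. We redirect every arc with head in V ∖ Ω⁺; its tail u has d(u) = D′. On each cycle C of X inside Ω⁺, we also redirect an arc whose tail u has the largest value of d. At most K(d(u)+1) nodes have a value of d not exceeding d(u), so

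$$d(u)+1\ \ge\ |C|/K\ >\ 1.\tag{6}$$

In particular, all redirected arcs have their tails outside Ω. An edge of H with all ends in Ω ∪ {ρ} belongs to T△T′ exactly when it belongs to R. We keep the pairs that are contained in T△T′.

Define the *distance* of an edge as the largest distance from the branch of v to a branch containing one of its ends. If some unpaired remaining edge has distance at most 2k+3, let s be such an edge. Otherwise, let s be a remaining edge with home v, which has distance at most one, and temporarily dissolve its pair. Apply Lemma 2 to obtain S.

Following a link from an edge of distance at most 4k+5 leads to an unredirected edge of H, and raises the distance by at most one. Hence every edge of S has distance at most 4k+5. These edges and their mates have all their ends in Ω ∪ {ρ}. So S ⊆ R, and assertion 1 holds because T△S is a spanning tree.

If s was unpaired, assertion 2 is immediate from Lemma 2. Otherwise, all edges of S have distance at most 2k+3, so the only unpaired edges that S can contain are s and its former mate. If S splits no other pair, then it contains both of these or neither, since |S| is even. In the remaining case, S contains k pairs and splits two. This proves assertion 2.

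Direct T′△S towards ρ, restore the heads of the redirected arcs, and leave the rest of X unchanged. This gives the required orientation, and the redirected arcs keep their directions. A cycle of X△S that avoids S is a cycle of X. Any other cycle C′ contains a non-dummy edge of E_I ∩ S, and so it meets Ω. It also contains a redirected arc, say with tail u, because T′△S is a tree.

Trace C′ backwards from u until it first reaches Ω. At each node outside Ω, the old outgoing arc has just been traversed, so the preceding edge was directed into that node in X. The traced part is thus a directed path of X from Ω to u, and |C′| ≥ d(u)+1.

Consequently, either |C′| > D′, or the redirected arc lies on an old cycle C and |C′| ≥ |C|/K by (6). As in Lemma 3, distinct cycles C′ give distinct cycles C, none of which survives. Assertion 3 follows from (3).

Finally, Ω⁺ lies within bounded distance of v in Γ, and all choices can be made by fixed rules. □

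## 6 The MP Polytope for Graphic Matroids

**Proposition 1** *Let the matroid be graphic, let W ≥ 1 and let k > 20W be an integer. There is a number t, depending only on k, such that*

$$w\cdot y\ \le\ \frac{1+6W/k}{(1-20W/k)(1-2W/k)}\ \mathrm{OPT}(w)$$

*for all y ∈ Q_t and all w with entries in {0} ∪ [1,W].*

*Proof.* We run the following procedure in rounds. First, all cycles of X of length at most √D′ are repaired. Next, every node tosses a fair coin. A node is *active* if it alone gets heads among the nodes within distance r of it in Γ. At each active node that is the home of a remaining edge, we apply Lemma 4 and remove the resulting *block* S from R.

The bounded number r is chosen so large that different active nodes read and change disjoint regions, and no cycle of length at most D′ meets two of these regions. The removals can then be performed simultaneously, and their effects on Φ′ add up.

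In each round, a node is active with a probability that is bounded away from zero. Only boundedly many blocks can be removed at a given node, since each is non-empty and Ω_v meets boundedly many edges. So there is a bounded number of rounds after which any given edge remains with probability at most 1/k. We stop there.

*Locality.* The *view* of radius j at a node consists of the members of I and J whose tails can be reached from it in at most j steps. A step follows an arc of G* forwards, or passes from one tail of a member to its other tail. At most 4^{j+1} inspections reveal the view.

A view of bounded radius at the tail of an arc determines whether the arc is cut, whether it is critical and whether its member is spoiled. A view of bounded radius at v also contains every uncut arc *entering* v, because such an arc lies on a short directed cycle through v. It therefore determines the neighbours of v in Γ. By induction on the rounds, everything that happens at v is determined by I, the random choices and a view of bounded radius at v. This radius can be taken independently of the random choices.

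Hence there is a bounded t with the following property. Any quantity that concerns one member, one repair, one block, or one cycle of X of length at most D′, and that is assigned to one of the nodes involved, is a t-local function of J. So is its expectation over the random choices. Each relation below is a sum of inequalities between such quantities.

*Counting.* For a block S, let I_S be the set of members of I that have an edge in S. Let J_S be the set of unspoiled members of J whose edges are still paired when S is removed, and both lie in S. Lemmas 3 and 4 give

$$w(J_S)\ \le\ w(I_S)+4W|J_S|/k.$$

A member of I belongs to at most one set I_S, or to at most two if its pair is split. A member of J belongs to at most one set J_S. It belongs to none only if it is spoiled, is affected by a repair, is split, or remains as a pair at the end. Adding these statements over all blocks and members gives

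$$w(J)\ \preceq\ w(I)+\frac{4W}{k}|J|+W\,(n_{\rm spoil}+n_{\rm repair}+n_{\rm split}+n_{\rm left}),\tag{7}$$

where the four terms count spoiled members, repairs, split pairs, and members of J that remain as pairs.

By (5) and the choice of the number of rounds,

$$\mathbb E\,n_{\rm spoil}\preceq 13|J|/k,\qquad \mathbb E\,n_{\rm left}\preceq |J|/k.$$

By assertion 2 of Lemma 4, a block splits at most 2/k times as many pairs as it contains. Each pair is contained in at most one block, so

$$n_{\rm split}\preceq 2(|I|+|J|)/k.$$

Finally, Φ′(X) starts at zero and ends as a sum of non-negative local terms. Each repair lowers it by at least 1/2. By assertion 3 of Lemma 4, the blocks raise it by at most 1/k for each of the 2|I| arcs of I. The changes telescope, and so

$$n_{\rm repair}\preceq 4|I|/k.$$

Taking expectations in (7), we obtain

$$w(J)\ \preceq\ w(I)+\frac Wk\,\big(20|J|+6|I|\big).$$

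Since |J| ⪯ w(J) and |I| ≤ w(I), it follows that (1 − 20W/k) w(J) ⪯ (1 + 6W/k) w(I). Lemma 1 and (4) complete the proof. □

We can now prove the main result.

**Theorem 2** *For every ε > 0 there is an integer t = t(ε) such that, for every graphic matroid and every set of N lines,*

$$P\ \subseteq\ Q_t\ \subseteq\ (1+\varepsilon)P.$$

*The LP that defines Q_t has size N^{O(t)} and can be constructed in that time.*

*Proof.* Let y ∈ Q_t. The polytope P is down-monotone and y ≥ 0, so it suffices to prove w·y ≤ (1+ε)OPT(w) for all w ≥ 0.

Fix an integer q ≥ 2, and give each line of positive weight the level ⌊log_q w_ℓ⌋. Discard the levels in one residue class modulo q, chosen so that at most a fraction 1/q of w·y is lost. The other levels form runs of q − 1 consecutive values. Let L_1, L_2, … be the corresponding sets of lines, heaviest first, and let w^i be the restriction of w to L_i.

Within L_i, weights differ by a factor of at most W = q^{q−1}. After scaling, Proposition 1 gives w^i·y ≤ γ OPT(w^i), where γ is the ratio in that proposition.

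Let M_i be an optimal solution for w^i. We build a solution F by taking i = 1, 2, … in turn. A maximal forest that extends F within F ∪ M_i omits at most 2|F| edges of M_i. So we can add all but at most 2|F| lines of M_i, and charge at most two omitted lines to each current line of F.

For j > i, a line of L_j weighs at most q^{i−j} times as much as any line of L_i. Each line ℓ of the final solution is therefore charged at most 2w_ℓ/(q−1) in total. Hence

$$\sum_i\mathrm{OPT}(w^i)\le\frac{q+1}{q-1}\,\mathrm{OPT}(w),\qquad\text{and so}\qquad w\cdot y\le\gamma\,\frac{q(q+1)}{(q-1)^2}\,\mathrm{OPT}(w).$$

Choosing first q and then k large enough makes the factor at most 1+ε. □

## 7 The MP Polytope for Gammoids

A gammoid is presented by a loopless digraph (V,A) and a set B ⊆ V. Its ground set is a subset of V, and a set is independent if its elements can be joined to B by node-disjoint directed paths. Laminar and series-parallel matroids are gammoids.

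**Theorem 3** *Let a gammoid be presented by a digraph with p nodes, and let q be a positive integer. There is an explicit LP with O((2p)^{2q+1}) variables and constraints whose projection Q satisfies P ⊆ Q ⊆ (1 + 1/(2q))P.*

*Proof.* We use a form of the reduction in [23]. Construct a graph with nodes v⁻ and v⁺ for each v ∈ V, and with the following edges:

- v⁻v⁺ for each v ∈ V, which together form a perfect matching M₀;
- u⁺v⁻ for each arc (u,v);
- b⁺c⁺ for all distinct b, c ∈ B;
- e⁻f⁻ for each line {e,f}.

In a perfect matching, the edges of the second kind trace disjoint paths to B from the elements of the chosen lines. Conversely, any solution and its paths extend to a perfect matching, because the number of paths is even. Hence P is the projection of the perfect matching polytope onto the edges of the fourth kind. The matching M₀ projects to zero.

Keep non-negativity and the degree equations. Keep x(δ(U)) ≥ 1 only for those odd sets U that are crossed by at most 2q − 1 edges of M₀. Every other odd set is crossed by at least 2q+1 edges of M₀. So, if x satisfies the retained constraints, then

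$$\frac{2q\,x+\chi^{M_0}}{2q+1}$$

satisfies all the constraints of the perfect matching polytope. The projection Q of the retained system thus satisfies the stated inclusions.

It remains to write this system compactly. Let Y be a set of nodes of odd size at most 2q − 1 that contains no edge of M₀. Let Y′ be the set of their partners in M₀. Require a unit flow from Y to Y′, with infinite capacity on the edges of M₀ that avoid Y, and capacity x_e on every other edge e.

By the max-flow min-cut theorem, this is equivalent to x(δ(U)) ≥ 1 for all U that contain Y, avoid Y′ and are crossed by no other edge of M₀. As Y varies, these sets U are exactly the retained odd sets. There are O((2p)^{2q−1}) choices of Y, and each flow needs O(p²) variables and constraints. □

For q = 1, this gives a relaxation of size O(p³) with gap at most 3/2.

## 8 Lower Bounds

Known results on matchings limit how far the exponents can be reduced.

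**Proposition 2** *There are matroids, both graphic and presentable as gammoids with O(N) nodes, that have the following property. For fixed small ε > 0 and large N, any LP whose projection Q satisfies P ⊆ Q ⊆ ℝ^L_+, and y(S) ≤ (1+ε)ν(S) for all y ∈ Q and S ⊆ L, has N^{Ω(1/ε)} inequalities.*

*Proof.* For each edge uv of K_n, create a line consisting of a copy of uρ and a copy of vρ, where ρ is a new node. The resulting graphic matroid is a partition matroid, and P is the matching polytope of K_n. Apart from non-negativity, the facets of P have 0/1 coefficients [7]. Hence Q ⊆ (1+ε)P, and the bound of Sinha [20] applies. □

Thus the exponent in Theorem 3 is optimal up to a constant factor, and the exponent in Theorem 1 is at most of the order of the square of the optimum. The exponent in Theorem 2 must also depend on ε, but our proof makes it a tower of exponentials.

Several questions remain. Does Theorem 2 hold with t polynomial in 1/ε? Does it extend to cographic matroids, and hence perhaps to all regular matroids? It would also be useful to test Q_1, Q_2 and the case q = 1 of Theorem 3 as starting relaxations for branch-and-cut.
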